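# LINEAR TRANSITIONS FOR OPTIMAL DYNAMIC TREATMENT REGIMES: MINIMAX REGRET WITHOUT CLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a dynamic treatment regime, the most direct linear model says that the law of the next state is linear in known features of the patient's history. Value functions need not be linear under this model, and recent work on hybrid learning therefore replaces it with a closure condition. We ask whether the model itself can be learned when the state spaces are arbitrarily large. We show that it can. With $K$ stages, $d$ features and $A$ treatments, the minimax regret over $T$ patients is $\Theta(K\sqrt{dT\log A})$, up to absolute constants, once $T$ exceeds a polynomial in $A^K$ and $d$. For every $T$, regret $\widetilde{\mathcal O}(K^{9/2}\sqrt{dT})$ is attainable. After recoding the states, the closure condition is a special case of the model it replaced. Offline records with bounded unmeasured confounding can also be used, even when no history appears in them twice.

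## 1 INTRODUCTION

A dynamic treatment regime (DTR) chooses each treatment from everything recorded about a patient so far (Murphy, 2003). The process is not Markov, and the number of possible records grows exponentially with the number of stages. When a state is an image or a panel of laboratory values, no record is seen twice. A learner then needs a model that transfers experience between patients.

For Markov decision processes (MDPs), the standard model makes the next-state law linear in known features (Jin et al., 2020). Anonymous (2026) consider two ways of carrying it over to DTRs. Linearity of the law of the next *history* forces the dimension to be at least the number of histories (their Lemma 1). Linearity of the law of the next *state* allows a small dimension, but Bellman backups are then not linear (their Remark 4). They set both aside and assume a form of optimistic closure.

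This leaves a question. Does the failure of linear backups obstruct learning, or only least-squares value iteration? The second model has $d$ unknown parameters per possible state, so its transition law cannot be estimated in total variation from few patients. Its optimal Q-functions do not lie in any known low-dimensional space either.

In this paper, we determine the regret of learning under next-state linearity. Our contributions are as follows:

(i) We give an algorithm whose regret is polynomial in $K$, $d$ and $\log A$ and does not depend on the state spaces (Theorem 1). It evaluates a backup by attaching other patients' next states to the current patient's history.

(ii) We identify the minimax regret for large $T$ as $K\sqrt{dT\log A}$, with no logarithmic gap (Theorems 2 and 3). This is the main result. The upper bound also holds under the assumption of Anonymous (2026) (Proposition 1).

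(iii) We use offline data under bounded confounding without requiring every history to be observed (Theorem 4). We also show that a fixed positive degree of confounding leaves the large-$T$ minimax rate unchanged (Proposition 3).

**Table 1:** Leading terms of regret guarantees for a total outcome in $[0,1]$. Here $S=\max_k|\mathcal S_k|$, and $\Gamma,\gamma_{\rm off},N_{\rm off}$ are defined in Section 5. Rows marked † hide only absolute constants. The other rows hide logarithms.

| Model | Result | Regret |
|---|---|---|
| Linear MDP | Agarwal et al. (2023) | $d\sqrt{KT}$ |
| Tabular DTR | Zhang & Bareinboim (2019) | $\mathrm{poly}(K)\sqrt{(SA)^KT}$ |
| DTR with optimistic closure | Anonymous (2026) | $d^{3/2}K\sqrt T$ |
| Next-state linear DTR | via Ayoub et al. (2020) | $\mathrm{poly}(K)\,dS\sqrt T$ |
| | Theorem 1, every $T$ | $K^{9/2}\sqrt{dT}$ |
| | Theorem 2†, large $T$ | $K\sqrt{dT\log A}$ |
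| | Theorem 3†, lower bound | $\min\{T,\ K\sqrt{dT\log A}\}$ |
| | Theorem 4, hybrid | $\min\{K^{9/2}\sqrt{dT},\ K^3T\sqrt{\gamma_{\rm off}}(\log\Gamma+N_{\rm off}^{-1/2})\}$ |

### 1.1 Related Works

The closest work is Anonymous (2026), which adapts the optimistic closure of Wang et al. (2021) to DTRs. Our results differ in three respects. (1) We allow nonlinear value functions. (2) For a fixed number of treatments, our dependence on the dimension is $\sqrt d$ in place of $d^{3/2}$, and we prove a matching lower bound. (3) They regress on offline data only when it is unconfounded, whereas we do so at every finite confounding level. Their algorithm is computationally cheaper, and its guarantee does not depend on $A$.

Next-state linearity is a linear mixture model (Ayoub et al., 2020) with $dS$ parameters per stage. We know of no earlier guarantee for it that is free of $S$. Constant transition features give a process with observed exogenous inputs, for which Wan et al. (2024) bound regret through an effective dimension that can be as large as $S$. Hu & Kallus (2022) and Tennenholtz et al. (2023) study parametric history-dependent models. Rates of order $\sqrt{dT}$ for finitely many actions are classical at $K=1$ (Auer, 2002; Chu et al., 2011).

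Several of our tools come from earlier work:

- Planning on a tree of sampled states comes from sparse sampling (Kearns et al., 2002) and sample average approximation (Shapiro, 2006). Both assume a sampler for the required law, which we lack.
- Algorithm 1 propagates uncertainty by a Bellman recursion (O'Donoghue et al., 2018) with a power-mean backup (Dam et al., 2020). Its progress argument was suggested by Clarkson (1995).
- Algorithm 2 uses a reference value function (Zhang et al., 2020), a log-determinant design over policies (Foster et al., 2020; Qiao & Wang, 2023), and the epoch analysis of Agarwal et al. (2014) and Simchi-Levi & Xu (2022).

**Preliminaries.** We write $\bar s_k=(s_1,\dots,s_k)$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The map $\mathrm{clip}_\rho$ is projection onto $[-\rho,\rho]$. The letter $C$ denotes positive absolute constants.

## 2 PROBLEM FORMULATION

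### 2.1 Dynamic Treatment Regimes

A patient generates states and treatments $S_1,A_1,\dots,S_K,A_K$ and an outcome $Y\in[0,1]$. An unmeasured variable $U$ may affect all states and the outcome. Patients are independent draws from one population. All spaces are finite, $|\mathcal A_k|\le A$, and $A,T\ge2$.

A *history* at stage $k$ is $h=(\bar s_k,\bar a_{k-1})$, and a *pair* is $x=(h,a_k)$. Thus $(x,s)$ is a history at stage $k+1$. Let $P_k(s\mid x)$ be the interventional law of the next state, and put
$$P_kf(x)=\sum_sP_k(s\mid x)f(x,s).$$
Let $r_K(x)$ be the interventional mean of $Y$, and let $r_k=0$ for $k<K$. The state at stage $K+1$ is a dummy, and all value functions there are zero. Then
$$Q_k^*=r_k+P_kV_{k+1}^*,\qquad V_k^*(h)=\max_aQ_k^*(h,a).$$
Statements about these quantities refer to histories that some policy reaches with positive probability.

We write $V^\pi=\mathbb E V_1^\pi(S_1)$ and $V^*=\mathbb EV_1^*(S_1)$. Policies include mixtures, drawn afresh for each patient. A learner that uses $\pi_t$ for patient $t$ has expected regret
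$$\mathbb ER(T)=\sum_{t=1}^T\mathbb E[V^*-V^{\pi_t}].$$

### 2.2 Next-State Linearity

**Assumption 1.** There are known maps $\psi_k$ from all stage-$k$ pairs to $\mathbb R^{d_k}$, with $d_k\le d$, and unknown vectors $\nu_k(s)$ and $\theta$ such that
$$P_k(s\mid x)=\langle\psi_k(x),\nu_k(s)\rangle\quad(k<K),\qquad r_K(x)=\langle\psi_K(x),\theta\rangle.$$

No norm bounds are imposed. For example, the next laboratory panel may be a mixture of $d$ unknown profiles, with weights computed from the record. The outcome features may combine that panel with every earlier dose.

The next result shows that this model contains the one that replaced it. See Appendix A for the proof.

**Proposition 1.** *Suppose a DTR satisfies Assumption 1 of Anonymous (2026) in dimension at most $d$. Then a known recoding of its states and treatments satisfies our Assumption 1 in dimension at most $d+1$. The recoded DTR has at most $A$ treatments and the same optimal value.*

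## 3 ONLINE LEARNING WITH POLYNOMIAL REGRET

### 3.1 Grafted Confidence Intervals

A stage-$k$ sample consists of triples $(x_i,y_i,s_i)_{i\le n}$. The *response* $(y_i,s_i)$ records the next state $s_i$, together with $y_i=Y$ if $k=K$ and $y_i=0$ otherwise.

For a query pair $x$, let $w(x)\in\mathbb R^n$ be the vector of least Euclidean norm satisfying
$$\sum_iw_i(x)\psi_k(x_i)=\psi_k(x),$$
and set $u_k(x)=\|w(x)\|_2$. If there is no such vector, set $w(x)=0$ and $u_k(x)=\infty$. Define
$$\widehat r_k(x)=\sum_iw_i(x)y_i,\qquad \widehat P_kf(x)=\sum_iw_i(x)f(x,s_i).\tag{1}$$

Least-squares value iteration would use $f(x_i,s_i)$ here. Equation 1 instead *grafts* patient $i$'s next state onto the query. The resulting history may be impossible, but its features are defined, which is all that the algorithms need.

**Proposition 2.** *Let Assumption 1 hold.*

*(a) Suppose that, given the $x_i$, the responses are independent with their interventional laws. Fix $x$, a function $f$ and $t\in\{0,1\}$ such that $ty+f(x,s)$ ranges in an interval of length 2. If $u_k(x)<\infty$, then*
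$$\xi=t(\widehat r_k-r_k)(x)+(\widehat P_kf-P_kf)(x)$$
*satisfies $\mathbb E[e^{\lambda\xi}\mid x_1,\dots,x_n]\le e^{\lambda^2u_k(x)^2/2}$ for all real $\lambda$.*

*(b) If $x_1,\dots,x_n,x$ are i.i.d., then $\mathbb E[1\wedge u_k(x)^2]\le2d/n$. For each integer $m\ge1$, with probability at least $1-2^{-m}$ over the sample, $\mathbb E_x[1\wedge u_k(x)^2]\le4dm/n$.*

See Appendix B.1 for the proof.

### 3.2 Learning Algorithm and Theoretical Analysis

Proposition 2 applies to one function at a time, so each backup uses fresh data. The algorithm maintains lower bounds $L_k$ on $Q_k^*$, widths $G_k$, and sets $\mathcal A(h)$ of active treatments. Set
$$p=2K\log A,\qquad\kappa=A^{1/p}=e^{1/(2K)},\qquad\beta=\sqrt{2\log\big(8T(AT)^K\big)}.$$

> **Algorithm 1** Grafted Elimination for DTRs
>
> Initialize $L_k^0=0$, $G_k^0=\kappa^{K-k}$ and $\mathcal A^0(h)=\mathcal A_k$. Put $\bar L^0_k=0$, and define $\bar G^0_k$ by Equation 4.
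>
> **For** batch $j=1,2,\dots$, until $T$ patients have been treated:
>
> 1. Treat $Kn_j$ patients, where $n_j=\lceil e^{j/p}\rceil$. Use the policy $\pi^{j-1}(a\mid h)\propto G_k^{j-1}(h,a)^{p-1}$ on $\mathcal A^{j-1}(h)$.
> 2. Split the batch into $K$ equal folds. Form Equation 1 at stage $k$ from fold $k$. Set $c_k=\beta u_k$ and $b_k^j=c_k+2/T$.
> 3. **For** $k=K,\dots,1$, update
> $$L_k^j=L_k^{j-1}\vee\big(1\wedge(\widehat r_k+\widehat P_k\bar L_{k+1}^j-b_k^j)\big),\qquad G_k^j=G_k^{j-1}\wedge\big((\widehat P_k\bar G_{k+1}^j)_++3b_k^j\big),\tag{2}$$
> $$\bar L_k^j(h)=\max_{a\in\mathcal A^{j-1}(h)}L_k^j(h,a),\qquad\mathcal A^j(h)=\{a\in\mathcal A^{j-1}(h):(L_k^j+G_k^j)(h,a)\ge\bar L_k^j(h)\},\tag{3}$$
> $$\bar G_k^j(h)=\Big(\sum_{a\in\mathcal A^j(h)}G_k^j(h,a)^p\Big)^{1/p}.\tag{4}$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 achieves*
$$\mathbb ER(T)\le CK^{9/2}(\log A)^{3/2}\sqrt{dT\log(AT)}.$$

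The proof is in Appendix B.2.

**Remark 1.** The functions are evaluated on demand. One decision visits $\mathcal O((AT)^K)$ grafted pairs, so the running time is polynomial for a fixed number of stages. It does not depend on the number of possible states.

## 4 ONLINE LEARNING AT THE MINIMAX RATE

Algorithm 1 uses each patient at only one stage, and it adds the error bounds of different stages. To remove these losses, we first learn a reference value function from a vanishing fraction of the patients. Once it is frozen, every patient can be used at every stage. The errors along a trajectory then form a martingale, so their variances add.

### 4.1 Reference Values

Let $N=\lceil T^{7/8}\rceil$ and $\rho=T^{-5/16}$. Run Algorithm 1 through the first batch with $n_j\ge N$. Then run one more batch, of $KN$ patients, choosing uniformly among active treatments, and update once more.

Freeze the resulting functions $\bar L_k$ and active sets. Let $\Pi$ be the set of policies that use only active treatments, and let $\mu\in\Pi$ choose among them uniformly. Define
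$$\Delta_k(x)=r_k(x)+P_k\bar L_{k+1}(x)-\bar L_k(h),\qquad v(\pi)=\mathbb E_\pi\sum_k\Delta_k.$$
By telescoping, $V^\pi=\mathbb E\bar L_1(S_1)+v(\pi)$. It therefore suffices to maximize $v$.

The terms $\Delta_k$ are small, so a coarse planner is accurate enough for this task. Lemma 4 in Appendix C.1 supplies one. Given known bounded statistics, it uses $(K+1)N$ patients to approximate the set of their expectations over $\Pi$ by a polytope. Each point of the polytope comes with a policy that nearly attains it.

### 4.2 Learning Algorithm and Theoretical Analysis

> **Algorithm 2** Grafted Design for DTRs
>
> Compute the reference values of Section 4.1, and set $\widehat\Delta_k^0=0$. Write $\widehat v_m(\pi)=\mathbb E_\pi\sum_k\widehat\Delta_k^m$.
>
> **For** epoch $m=1,2,\dots$, until $T$ patients have been treated, with $n=2^mN$ and $\alpha=\sqrt{\log A/(dn)}$:
>
> 1. Treat $K$ pilot folds of $N$ patients with $\mu$. Let $\Lambda_k$ and $u_k^0$ be the Gram matrix and weight norm of the stage-$k$ pairs in fold $k$. Call $x$ *tame* if $u_k^0(x)\le\rho$. Using the pseudoinverse $\Lambda_k^+$, put
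> $$\phi_k(x)=\mathbf 1\{x\text{ tame}\}(\Lambda_k^+)^{1/2}\psi_k(x),\qquad M_k(\pi)=I+n\,\mathbb E_\pi[\phi_k\phi_k^\top].$$
> 2. Use Lemma 4 to approximate the set $\{(\widehat v_{m-1}(\pi),M_1(\pi),\dots,M_K(\pi)):\pi\in\Pi\}$. Maximize $z+\alpha\sum_k\log\det M_k$ over the points $(z,M_1,\dots,M_K)$ of the polytope. Let $\pi_m$ be the policy attached to a maximizer.
> 3. Treat $n$ patients with $\pi_m$. Form Equation 1 at stage $k$ from all of them together with pilot fold $k$. Set
> $$\widehat\Delta_k^m(x)=\mathbf 1\{x\text{ tame}\}\,\mathrm{clip}_\rho\big(\widehat r_k(x)+\widehat P_k\bar L_{k+1}(x)-\bar L_k(h)\big).$$

**Theorem 2.** *Under Assumption 1, Algorithm 2 achieves*
$$\mathbb ER(T)\le CK\sqrt{dT\log A}+(A^Kd\log T)^C\,T^{7/16}.$$

**Theorem 3.** *For all $K,d,A\ge2$, every $T$ and every learner, some DTR satisfying Assumption 1 has*
$$\mathbb ER(T)\ge C^{-1}\min\{T,\ K\sqrt{dT\log A}\}.$$

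The proofs are in Appendices C.2 and C.3. Together they give the following.

**Corollary 1.** *For $K,d,A\ge2$ and $T\ge(A^Kd)^C$, the minimax expected regret under Assumption 1, over all finite state spaces, is $\Theta(K\sqrt{dT\log A})$.*

**Remark 2.** The rate is $\sqrt{(dK)(K\log A)T}$. There are $dK$ unknown laws to sample, and a patient has $A^K$ possible treatment sequences. Under optimistic closure, regret can be bounded independently of $A$. Theorem 3 shows that this is impossible under next-state linearity, even for $K=d=2$.

**Remark 3.** Algorithm 2 enumerates a net and is not computationally efficient. Below the threshold of Corollary 1, Theorems 1 and 3 agree only up to a polynomial in $K$ and logarithmic factors. We do not know whether the exact rate holds throughout that range.

## 5 OFFLINE-ONLINE LEARNING UNDER BOUNDED CONFOUNDING

Suppose the learner also holds $N_{\rm off}$ independent records from a behavior policy $\pi_{b,k}(a\mid h,U)$. Given $U$ and the current pair, responses have the same law offline and online. We use the marginal sensitivity model (Tan, 2006) in the sequential form of Anonymous (2026).

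**Assumption 2.** The propensities lie in $(0,1)$. For a known $\Gamma\ge1$, the odds ratio between $\pi_{b,k}(a\mid h,U)$ and $\pi_{b,k}(a\mid h)$ always lies in $[\Gamma^{-1},\Gamma]$.

Before its first batch, let Algorithm 1 perform one update on $K$ folds of the offline records, using the radius
$$c_k(x)=\beta u_k(x)+4K\log\Gamma\,\|w(x)\|_1.\tag{5}$$
As in Anonymous (2026), let $\gamma_{\rm off}=\max_k1/\lambda_{\min}(\mathbb E_{\rm off}[\psi_k\psi_k^\top])$.

**Theorem 4.** *Under Assumptions 1 and 2, this algorithm satisfies the bound of Theorem 1. If $\|\psi_k\|_2\le1$ and $N_{\rm off}\ge16K\gamma_{\rm off}\log(dKT)$, it also satisfies*
$$\mathbb ER(T)\le CK^3T\sqrt{\gamma_{\rm off}}\left(\log\Gamma+\sqrt{\frac{\log(AT)}{N_{\rm off}}}\right)+CK^2.$$

**Proposition 3.** *Let $K,d,A\ge2$ and $\Gamma>1$. For every $T$, every $N_{\rm off}$ and every learner, some instance satisfying Assumptions 1 and 2 has*
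$$\mathbb ER(T)\ge C^{-1}\min\Big\{T\,\frac{\Gamma-1}{\Gamma+1},\ K\sqrt{dT\log A}\Big\}.$$

See Appendix D for the proofs.

**Remark 4.** The offline widths of Anonymous (2026) give no improvement if even one history is never generated (their Remark 3). Their regression bound avoids this only at $\Gamma=1$. Theorem 4 needs only feature coverage, and it is continuous at $\Gamma=1$. We do not claim that its powers of $K$ and $\gamma_{\rm off}$ are optimal.

## REFERENCES

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

Anonymous. Hybrid RL for optimal dynamic treatment regimes: Impact of unmeasured confounding. Submitted to ICLR 2027, 2026.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

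A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

T. Dam, P. Klink, C. D'Eramo, J. Peters, and J. Pajarinen. Generalized mean estimation in Monte-Carlo tree search. *IJCAI*, 2020.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

Y. Hu and N. Kallus. DTR bandit: Learning to make response-adaptive decisions with low regret. arXiv:2005.02791, 2022.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

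S. Murphy. Optimal dynamic treatment regimes. *JRSS B*, 2003.

B. O'Donoghue, I. Osband, R. Munos, and V. Mnih. The uncertainty Bellman equation and exploration. *ICML*, 2018.

D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*, 2023.

A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 2006.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

G. Tennenholtz, N. Merlis, L. Shani, M. Mladenov, and C. Boutilier. Reinforcement learning with history-dependent dynamic contexts. *ICML*, 2023.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

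J. Wan, S. Sinclair, D. Shah, and M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.

Y. Wang, R. Wang, S. Du, and A. Krishnamurthy. Optimism in reinforcement learning with generalized linear function approximation. *ICLR*, 2021.

J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. *NeurIPS*, 2019.

Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## A PROOF FOR SECTION 2

*Proof of Proposition 1.* The assumption of Anonymous (2026) makes $r_K$ linear. It also makes $P_k(\max_aQ)$ linear in $\psi_k$ for every function
$$Q=0\vee\Big(1\wedge(\langle\psi,\vartheta_1\rangle+\|\psi\|_{B_1})\wedge(\langle\psi,\vartheta_2\rangle+\|\psi\|_{B_2})\wedge\sup_{\vartheta\in\mathcal P}\langle\psi,\vartheta\rangle\Big).$$
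Here $\psi=\psi_{k+1}$, the vectors $\vartheta_i$ and matrices $B_i\succeq0$ are arbitrary, and $\mathcal P$ is any set cut out by bounds on the numbers $\langle\psi(x),\vartheta\rangle$. Each $Q_k^*$ is then linear (their Proposition 4).

*Step 1. Recoding.* For a history $h$, let $F(h)$ be the convex hull of $0$ and the features of its treatments. Take $F(h)$ as the new state. Take its nonzero vertices as the treatments, with repetitions if needed, and use any treatment if $F(h)=\{0\}$. Since $Q_k^*$ is linear and nonnegative, one of these treatments is optimal, and it can be chosen from $F(h)$ alone. The optimal value is therefore unchanged.

*Step 2. Linearity.* Let $\mathcal W$ be the vector space of functions at stage $k+1$ whose backups are linear in $\psi_k$. Fix a possible new state $F$, or $F=\{0\}$. Its polar
$$F^\circ=\{\vartheta:\langle z,\vartheta\rangle\le1\text{ for all nonzero vertices }z\text{ of }F\}$$
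is an admissible $\mathcal P$, as is $F^\circ/t$ for $t>0$. Put $g(h)=\max_a\sup_{\vartheta\in F^\circ}\langle\psi(h,a),\vartheta\rangle\in[0,\infty]$.

Taking $B_1=B_2$ to be a large multiple of $I$ shows that $t\wedge g\in\mathcal W$. Since $g$ takes finitely many values, for small $\epsilon>0$ we have
$$\epsilon^{-1}\big[(1+\epsilon)\wedge g-1\wedge g\big]=\mathbf 1\{g>1\}=\mathbf 1\{F(h)\not\subseteq F\}\in\mathcal W.$$
The second equality is the bipolar theorem.

Subtracting this function from the one for $F=\{0\}$ gives $\mathbf 1\{\{0\}\ne F(h)\subseteq F\}\in\mathcal W$. Induction on inclusion gives $\mathbf 1\{F(h)=F\}\in\mathcal W$ for every $F\ne\{0\}$. Appending a constant coordinate to $\psi_k$ makes the remaining transition probability linear too. ∎

## B PROOF FOR SECTION 3

### B.1 Proof for the Confidence Intervals

*Proof of Proposition 2.* (a) Put $\vartheta_x=\sum_sf(x,s)\nu_k(s)$ if $k<K$, and $\vartheta_x=t\theta$ if $k=K$. The conditional mean of $ty_i+f(x,s_i)$ is $\langle\psi_k(x_i),\vartheta_x\rangle$. The vector $\vartheta_x$ depends on the query but not on $i$. Hence the weighted sum has mean $\langle\psi_k(x),\vartheta_x\rangle=tr_k(x)+P_kf(x)$. Hoeffding's lemma gives the claim.

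(b) Among the $n+1$ feature vectors, the leverage score of $\psi_k(x)$ is $u_k(x)^2/(1+u_k(x)^2)$, read as 1 if $u_k(x)=\infty$. The scores are exchangeable and sum to at most $d$. Thus $\mathbb E[1\wedge u_k(x)^2]\le2d/(n+1)$.

Now take $m$ disjoint groups of $\lfloor n/m\rfloor$ points. By Markov's inequality, each group alone achieves the bound $4dm/n$ with probability at least $1/2$. The groups are independent, and adding points cannot increase $u_k$. ∎

### B.2 Proof for the Regret Bound

At every history, including impossible ones, the active set is nonempty, $\bar L_k^j\in[0,1]$, and $0<\bar G_k^j\le\kappa^K<2$. The active sets, $G_k^j$ and $\bar G_k^j$ all decrease with $j$.

A union bound over histories would depend on the state spaces, so we allow rare failures. Call a stage-$k$ pair *accurate* if, in every update $j$,
$$|\widehat r_k+\widehat P_k\bar L_{k+1}^j-r_k-P_k\bar L_{k+1}^j|\le c_k,\qquad|\widehat P_k\bar G_{k+1}^j-P_k\bar G_{k+1}^j|\le c_k\tag{6}$$
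at that pair. All histories at stage $K+1$ are *regular*. A history $h$ at stage $k$ is regular if two conditions hold for every treatment $a$:

- the pair $(h,a)$ is accurate;
- its next history is irregular with $P_k$-probability at most $1/T$.

Let $\widetilde P_k$ be $P_k$ restricted to regular next histories. At a regular history, any $f$ with values in $[0,B]$ satisfies
$$\widetilde P_kf\le P_kf\le\widetilde P_kf+B/T.\tag{7}$$

**Lemma 1.** *Each fixed initial state is irregular with probability at most $1/T$.*

*Proof.* The functions $\bar L_{k+1}^j$ and $\bar G_{k+1}^j$ depend only on earlier batches and on folds $k+1,\dots,K$ of batch $j$. Condition on these and apply Proposition 2(a) to fold $k$. There are at most $T$ updates, so a fixed pair is inaccurate with probability at most $q=4Te^{-\beta^2/2}$.

Let $q_k$ be the largest probability that a fixed stage-$k$ history is irregular. Markov's inequality gives $q_k\le A(q+Tq_{k+1})$, with $q_{K+1}=0$. Therefore $q_1\le2Aq(AT)^{K-1}=1/T$. ∎

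**Lemma 2.** *At a regular history $h$ of stage $k$, the following hold for every $j$ and every treatment.*

*(a) $L_k^j\le Q_k^*\le L_k^j+G_k^j$.*

*(b) Every optimal treatment is active, and $\bar L_k^j\le V_k^*\le\bar L_k^j+\bar G_k^j$. Every active treatment satisfies $V_k^*-Q_k^*\le2\bar G_k^j$.*

*(c) $\widetilde P_k\bar G_{k+1}^j\le G_k^j$. After update $j$, also $G_k^j\le\widetilde P_k\bar G_{k+1}^j+4(1\wedge b_k^j)$.*

*Proof.* The initial values satisfy the claims, because $G_k^0\ge1$ and $\bar G_{k+1}^0\le G_k^0$. We induct forward on $j$ and backward on $k$, writing $b=b_k^j$.

(a) Equations 6 and 7, with part (b) at stage $k+1$, give
$$\widehat r_k+\widehat P_k\bar L_{k+1}^j-b\le r_k+\widetilde P_k\bar L_{k+1}^j\le Q_k^*,$$
$$Q_k^*-(\widehat r_k+\widehat P_k\bar L_{k+1}^j-b)\le P_k\bar G_{k+1}^j+1/T+c_k+b\le\widehat P_k\bar G_{k+1}^j+3b.$$
We also have $Q_k^*\le1$ and $Q_k^*-L_k^j\le Q_k^*-L_k^{j-1}\le G_k^{j-1}$. Equation 2 now gives (a).

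(b) An optimal treatment has $L_k^j+G_k^j\ge V_k^*\ge\bar L_k^j$. It therefore stays active, and $V_k^*\le\bar L_k^j+\bar G_k^j$. Any active treatment has $Q_k^*\ge L_k^j\ge\bar L_k^j-G_k^j\ge V_k^*-2\bar G_k^j$.

(c) Both terms in the minimum defining $G_k^j$ are at least $\widetilde P_k\bar G_{k+1}^j$. For the first, use induction and monotonicity. For the second, use Equation 6. Finally,
$$G_k^j\le P_k\bar G_{k+1}^j+c_k+3b\le\widetilde P_k\bar G_{k+1}^j+4b,$$
and $G_k^j\le2$. ∎

*Proof of Theorem 1.* Let $g_j$ be the average of $\bar G_1^j(S_1)\mathbf 1\{S_1\text{ regular}\}$ over the law of $S_1$.

*Step 1. Widths control regret.* Let $\pi$ use only treatments in $\mathcal A^j$. By Lemma 2(c), $\widetilde P_k\bar G_{k+1}^j(h,a)\le\bar G_k^j(h)$ for regular $h$ and active $a$. Lemma 2(b), Equation 7 and backward induction then give
$$V_k^*-V_k^\pi\le(K-k+1)(2\bar G_k^j+1/T)$$
at regular histories. By Lemma 1,
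$$\mathbb E\max_{\pi\text{ active after update }j}(V^*-V^\pi)\le2K\,\mathbb Eg_j+(K+1)/T.\tag{8}$$

*Step 2. Widths contract.* For $0\le y\le z$, put $\Phi(y,z)=y^p/z^{p-1}$, with $\Phi(0,0)=0$. This function is convex and positively homogeneous. It is nonincreasing in $z$ and $p$-Lipschitz in $y$.

Set $Z_k=\Phi(\bar G_k^j,\bar G_k^{j-1})$. By Equation 4,
$$Z_k(h)\le\sum_{a\in\mathcal A^{j-1}(h)}\Big(\frac{G_k^{j-1}}{\bar G_k^{j-1}}\Big)^{p-1}\Phi(G_k^j,G_k^{j-1})\le\kappa\,\mathbb E_{a\sim\pi^{j-1}}\Phi(G_k^j,G_k^{j-1}).$$
The second inequality holds because the coefficients are proportional to $\pi^{j-1}$ and sum to at most $A^{1/p}$ by Hölder's inequality.

At a regular history, Lemma 2(c) and the properties of $\Phi$ give
$$\begin{aligned}\Phi(G_k^j,G_k^{j-1})&\le\Phi(\widetilde P_k\bar G_{k+1}^j,G_k^{j-1})+4p(1\wedge b_k^j)\\&\le\Phi(\widetilde P_k\bar G_{k+1}^j,\widetilde P_k\bar G_{k+1}^{j-1})+4p(1\wedge b_k^j)\\&\le\widetilde P_kZ_{k+1}+4p(1\wedge b_k^j).\end{aligned}$$

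Unroll this recursion and average over $S_1$ and the data. Batch $j$ was drawn under $\pi^{j-1}$, so Jensen's inequality and Proposition 2(b) yield
$$\Phi(\mathbb Eg_j,\mathbb Eg_{j-1})\le8p\sum_k\mathbb E\,\mathbb E_{\pi^{j-1}}[1\wedge b_k^j]\le8pK\big(\beta\sqrt{2d/n_j}+2/T\big)\le De^{-j/(2p)},$$
where $D=32pK\beta\sqrt d$.

We claim that
$$\mathbb Eg_j\le\sqrt e\,De^{-j/(2p)}.\tag{9}$$
This holds for $j=0$, since $g_0\le2$. If it holds for $j-1$, then
$$(\mathbb Eg_j)^p\le D^pe^{(p-1)/2}e^{(p-1)/(2p)}e^{-j/2}\le D^pe^{p/2}e^{-j/2}.$$

*Step 3. Summation.* The theorem is trivial if $T<Kp$. Otherwise, let $J$ be the last batch started. Since $T\ge K\sum_{j<J}e^{j/p}\ge Kp(e^{(J-1)/p}-1)$, we have $e^{J/p}\le2eT/(Kp)$. Equations 8 and 9 give
$$\mathbb ER(T)\le CK^2D\sum_{j\le J}e^{j/(2p)}+K+1\le CK^2Dp\,e^{J/(2p)}\le CK^{5/2}p^{3/2}\beta\sqrt{dT}.$$
Substituting $p$ and $\beta$ proves the theorem. ∎

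## C PROOF FOR SECTION 4

In Appendices C.1 and C.2, $\mathcal O^*(\cdot)$ hides a fixed power of $A^Kd\log T$. We may assume that $T$ exceeds any fixed power of this quantity, since otherwise Theorem 2 is trivial.

We repeatedly use the following fact. For every $\pi\in\Pi$ and every nonnegative function $f$ of a trajectory,
$$\mathbb E_\pi f\le A^K\,\mathbb E_\mu f.\tag{10}$$

### C.1 Proof for the Reference Values and the Planner

**Lemma 3.** *The construction of Section 4.1 has expected regret $\mathcal O^*(\sqrt N)$. With $\sigma^2=\max_{\pi\in\Pi}\mathbb E_\pi\sum_k\Delta_k^2$, it satisfies*
$$\mathbb E[V^*-V^\mu]=\mathcal O^*(N^{-1/2}),\qquad\mathbb E\big[V^*-\max_{\pi\in\Pi}V^\pi\big]\le\frac{K+1}T,\qquad\mathbb E\sigma^2=\mathcal O^*(1/N).$$

*Proof.* Lemmas 1 and 2 do not depend on which policy collects a batch, so they cover the extra update. Equations 8 and 9 give the regret bound and the first displayed claim.

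Under any policy, the probability of meeting an irregular history is at most $K/T$ plus the mass of irregular initial states. That mass has mean at most $1/T$. Optimal treatments are active at regular histories, which proves the second claim.

For the third, consider the last update. At a regular history and an active treatment, Lemma 2 gives
$$|\Delta_k|\le(V_k^*-Q_k^*)+|V_k^*-\bar L_k|+P_k|V_{k+1}^*-\bar L_{k+1}|\le4\bar G_k+1/T.$$
Elsewhere $|\Delta_k|\le2$. Since $\bar G_k$ is at most $\kappa$ times the largest active width, unrolling Lemma 2(c) gives
$$\bar G_k(h)\le8\max_{\pi\in\Pi}\mathbb E_\pi\Big[\sum_{l\ge k}1\wedge b_l\,\Big|\,h\Big]\quad\text{for regular }h.\tag{11}$$

Square this and apply the Cauchy–Schwarz inequality. The class $\Pi$ is closed under switching policies at stage $k$. Equation 10 also holds with $\mu$ replaced by the uniform policy $\mu'$ of the last batch, because active sets only shrink. Hence
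$$\max_{\pi\in\Pi}\mathbb E_\pi\big[\bar G_k^2\,\mathbf 1\{\text{regular}\}\big]\le64KA^K\,\mathbb E_{\mu'}\sum_l1\wedge b_l^2.$$
By Proposition 2(b), the right side has mean $\mathcal O^*(1/N)$. ∎

**Lemma 4.** *Let $f_k$ be known functions from stage-$k$ pairs to $[-1,1]^q$, with $q\le1+Kd^2$. Put $F(\pi)=\mathbb E_\pi\sum_kf_k$. From $(K+1)N$ fresh patients treated with $\mu$, one can construct a polytope $\mathcal M$ whose points are nonnegative combinations of values of the $f_k$. Each point has an attached policy in $\Pi$. For some $\zeta=\mathcal O^*(N^{-1/2})$, with probability at least $1-3/T$:*

*(a) each point of $\mathcal M$ is within Euclidean distance $\zeta$ of the value of $F$ at its attached policy;*

*(b) every $F(\pi)$ with $\pi\in\Pi$ is within distance $\zeta$ of $\mathcal M$.*

*Proof.* Let $H=K\sqrt q$. Let $\mathcal N$ be a $1/N$-net of the unit sphere with $|\mathcal N|\le(3N)^q$.

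For each $\omega\in\mathcal N$, use one fold of $N$ patients per stage to compute
$$\widehat Q_k=\langle\omega,f_k\rangle+\mathrm{clip}_{(K-k)\sqrt q}(\widehat P_k\widehat V_{k+1}),\qquad\widehat V_k(h)=\max_{a\text{ active}}\widehat Q_k(h,a).$$
Put $\xi_k=\widehat Q_k-\langle\omega,f_k\rangle-P_k\widehat V_{k+1}$. The greedy policy $\pi_\omega$ is optimal in $\Pi$ for the rewards $\langle\omega,f_k\rangle+\xi_k$ under the true transitions. By Equation 10,
$$\max_{\pi\in\Pi}\langle\omega,F(\pi)-F(\pi_\omega)\rangle\le2A^K\,\mathbb E_\mu\sum_k|\xi_k|.\tag{12}$$

Always $|\xi_k|\le2H$. Let $\beta'=\sqrt{2\log(2K|\mathcal N|T^2)}$. For fixed $(\omega,k,x)$, Proposition 2(a) gives $|\xi_k(x)|\le H\beta'u_k(x)$, except with probability $1/(K|\mathcal N|T^2)$. By Markov's inequality, with probability at least $1-1/T$, the $\mu$-mass of exceptional pairs, summed over $\omega$ and $k$, is at most $1/T$.

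Apply Proposition 2(b) at each stage with $m=\lceil\log_2(KT)\rceil$. Outside a further event of probability $1/T$, the right side of Equation 12 is then $\mathcal O^*(N^{-1/2})$ for all $\omega\in\mathcal N$.

Passing from the net to all unit vectors costs $2H/N$. By separation, every $F(\pi)$ is therefore within $\mathcal O^*(N^{-1/2})$ of $\mathrm{conv}\{F(\pi_\omega):\omega\in\mathcal N\}$.

Finally, estimate each $F(\pi_\omega)$ by importance sampling on the last $N$ patients. The weights lie in $[0,A^K]$. By Hoeffding's inequality and a union bound, all errors are $\mathcal O^*(N^{-1/2})$ with probability at least $1-1/T$. Let $\mathcal M$ be the convex hull of these estimates, and attach to each point a corresponding mixture of the $\pi_\omega$. ∎

### C.2 Proof for the Regret Bound

*Proof of Theorem 2.* For $\pi\in\Pi$, let $\mathrm{gap}(\pi)=\max_{\pi'\in\Pi}v(\pi')-v(\pi)$. Define
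$$\delta_m=\max_{\pi\in\Pi}\Big(|\widehat v_m(\pi)-v(\pi)|-\tfrac14\mathrm{gap}(\pi)\Big).$$
Then $0\le\delta_m\le K+1$ and $\delta_0\le\sqrt K\sigma$.

Fix an epoch $m$ that is started, so that $n\le2T$. Put $\varepsilon_m=\alpha dK=K\sqrt{d\log A/n}$.

*Step 1. The design.* Since $\|\phi_k\|_2\le\rho$, Lemma 4 applies to the statistics $\widehat\Delta_k^{m-1}/\rho$ and $\phi_k\phi_k^\top/\rho^2$. The first shares one coordinate across stages, and the second has a separate block for each stage.

On the event of Lemma 4, the error in $\widehat v_{m-1}$ is at most $\rho\zeta=\mathcal O^*(T^{-3/4})\le\alpha$. The operator-norm error in $M_k$ is at most $n\rho^2\zeta=\mathcal O^*(T^{-1/16})\le1/2$. Both the true and the estimated matrices dominate $I$, so they agree within a factor of 2.

The maximizer $(z^\circ,M_1^\circ,\dots,M_K^\circ)$ satisfies the first-order condition
$$\alpha\sum_k\mathrm{tr}\big((M_k^\circ)^{-1}M_k\big)\le\alpha dK+z^\circ-z$$
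at every point of the polytope. Write $W(\pi)=\sum_k\mathrm{tr}(M_k(\pi_m)^{-1}M_k(\pi))$. For every $\pi\in\Pi$, it follows that
$$\begin{aligned}\tfrac\alpha4W(\pi)&\le3\varepsilon_m+\widehat v_{m-1}(\pi_m)-\widehat v_{m-1}(\pi)\\&\le3\varepsilon_m+2\delta_{m-1}+\tfrac54\mathrm{gap}(\pi)-\tfrac34\mathrm{gap}(\pi_m).\end{aligned}$$
Apply this first to a policy with zero gap, and then to a general policy. This gives
$$\mathrm{gap}(\pi_m)\le4\varepsilon_m+3\delta_{m-1},\qquad\alpha W(\pi)\le12\varepsilon_m+8\delta_{m-1}+5\,\mathrm{gap}(\pi).\tag{13}$$

*Step 2. Concentration across stages.* Define
$$\xi_k=\mathbf 1\{\text{tame}\}\big(\widehat r_k+\widehat P_k\bar L_{k+1}-r_k-P_k\bar L_{k+1}\big).$$
For a fixed query trajectory $(x_1,\dots,x_K)$, put
$$\Xi=\sum_k\xi_k(x_k),\qquad\Omega=\sum_{k:\ x_k\text{ tame}}u_k(x_k)^2.$$

Condition on everything before the epoch, on the stage-$k$ pairs of pilot fold $k$ for all $k$, and on the planner's patients. This fixes $\pi_m$ and the tame sets, without revealing the pilot responses.

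Now reveal the regression data one stage at a time, for all patients together. Just before the stage-$k$ responses are revealed, the stage-$k$ weights and $\xi_1,\dots,\xi_{k-1}$ are determined. Those responses are independent with their interventional laws, and $\bar L_{k+1}$ is fixed. Applying Proposition 2(a) successively gives
$$\mathbb E\,e^{\pm\lambda\Xi-\lambda^2\Omega/2}\le1.$$

Let $Z=\mathbb E_\mu[(e^{\lambda\Xi}+e^{-\lambda\Xi})e^{-\lambda^2\Omega/2}]$, where $\mathbb E_\mu$ averages over the query trajectory. Then $\mathbb EZ\le2$. Jensen's inequality and Equation 10 give, simultaneously for all $\pi\in\Pi$,
$$|\mathbb E_\pi\Xi|\le\frac\lambda2\,\mathbb E_\pi\Omega+\frac{K\log A+\log(1+Z)}\lambda.\tag{14}$$

*Step 3. The variance term.* Let $\phi_{k,i}$ be the value of $\phi_k$ for the $i$-th patient treated with $\pi_m$. For a tame query, restrict the weights to the pilot points and the tame points among these patients. This can only increase the least norm, so
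$$u_k(x)^2\le\phi_k(x)^\top\Big(I+\sum_{i\le n}\phi_{k,i}\phi_{k,i}^\top\Big)^{-1}\phi_k(x).$$

The matrix in parentheses has mean $M_k(\pi_m)$. Conjugate it by $M_k(\pi_m)^{-1/2}$, and split its deterministic part into $\lceil\rho^{-2}\rceil$ equal summands. All summands then have norm at most $\rho^2$.

By Lemma 5, the matrix dominates $M_k(\pi_m)/2$ for every $k$, except with probability $Kde^{-1/(8\rho^2)}\le1/T$. On this event, $\mathbb E_\pi\Omega\le2W(\pi)/n$. With $\lambda=n\alpha/20$, Equation 13 gives
$$\tfrac\lambda2\,\mathbb E_\pi\Omega\le0.6\,\varepsilon_m+0.4\,\delta_{m-1}+\tfrac14\mathrm{gap}(\pi).\tag{15}$$

*Step 4. Truncation.* Since $|\mathrm{clip}_\rho(y)-y|\le y^2/\rho$, we have $|\widehat v_m(\pi)-v(\pi)|\le|\mathbb E_\pi\Xi|+e_m$, where
$$e_m=\frac2\rho\Big(\sigma^2+A^K\,\mathbb E_\mu\sum_k\xi_k^2\Big)+\sigma\Big(A^K\sum_k\mathbb P_\mu(x_k\text{ is not tame})\Big)^{1/2}.$$

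At a tame pair, the conditional second moment of $\xi_k$ is at most $u_k^2\le1\wedge(u_k^0)^2$. Proposition 2(b) therefore gives
$$\mathbb E\,\mathbb E_\mu\xi_k^2\le\frac{2d}N,\qquad\mathbb E\,\mathbb P_\mu(x_k\text{ is not tame})\le\frac{2d}{N\rho^2}.$$
By Lemma 3 and the Cauchy–Schwarz inequality, $\mathbb Ee_m=\mathcal O^*(1/(N\rho))=\mathcal O^*(T^{-9/16})$.

*Step 5. Summation.* The last term of Equation 14 has mean at most $(K\log A+\log3)/\lambda\le60\varepsilon_m$. The exceptional events in Steps 1 and 3 have total probability at most $4/T$. Combining Equations 14 and 15 with Step 4 gives
$$\mathbb E\delta_m\le0.4\,\mathbb E\delta_{m-1}+61\,\varepsilon_m+\mathcal O^*(T^{-9/16}).$$

Put $a_m=2^mN\,\mathbb E\delta_m$. Then $a_0=\mathcal O^*(\sqrt N)$ and
$$a_m\le0.8\,a_{m-1}+61K\sqrt{2^mNd\log A}+2^mN\,\mathcal O^*(T^{-9/16}).$$
Summing over the epochs gives
$$\sum_ma_m\le CK\sqrt{dT\log A}+\mathcal O^*(T^{7/16}).$$

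By Equation 13 and Lemma 3, the patients treated with the policies $\pi_m$ incur expected regret of this same order. The reference construction costs $\mathcal O^*(\sqrt N)$. So do the $(2K+1)N$ patients per epoch who are treated with $\mu$, since there are at most $\log_2T$ epochs. As $\sqrt N=\mathcal O(T^{7/16})$, the theorem follows. ∎

### C.3 Proof for the Lower Bound

*Proof of Theorem 3.*

*Step 1. Construction.* Every stage has $A$ treatments. Let $k_0=\lceil K/2\rceil$. The initial state is a uniformly random *type* $(i,l)$, with $1\le i\le d-1$ and $k_0\le l\le K-1$. There are $m=(d-1)\lfloor K/2\rfloor\ge dK/6$ types.

Later states are binary tables indexed by the $M=A^{k_0}$ treatment prefixes of length $k_0$. For type $(i,l)$, every later state except $S_{l+1}$ is the zero table.

Each type has a secret prefix, drawn independently and uniformly. The entries of $S_{l+1}$ are independent fair bits, except that the entry at the secret prefix has mean $1/2+\epsilon$. The outcome is $Y=S_{l+1}[\bar a_{k_0}]$.

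For $k<K$, take $\psi_k=e_i$ if $k=l$ and $\psi_k=e_d$ otherwise. Take $\psi_K=S_{l+1}[\bar a_{k_0}]\in\mathbb R$. These features do not depend on the secrets, and Assumption 1 holds.

The prefix is chosen before the patient's table is seen. Missing the secret prefix costs $\epsilon$.

*Step 2. Information.* Suppose that
$$0<\epsilon\le\min\Big\{\frac1{11},\ \frac14\sqrt{\frac{m\log M}T}\Big\}.\tag{16}$$
Fix a round and a type. Let $\eta$ be the probability that the learner chooses the secret prefix in that round, given that the patient has this type.

Compare with the experiment in which this type's tables are entirely fair. There the success probability is $1/M$. The expected number of earlier patients of this type is at most $T/m$, and each contributes at most $4\epsilon^2$ to the Kullback–Leibler divergence. By data processing,
$$\mathrm{kl}(\eta,1/M)\le4\epsilon^2T/m\le\tfrac14\log M.$$

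For $M\ge4$, the inequality $\mathrm{kl}(\eta,1/M)\ge\eta\log M-\log2$ gives $\eta\le3/4$. For $M\in\{2,3\}$, Pinsker's inequality gives $\eta\le1/M+\sqrt{(\log M)/8}\le4/5$.

The regret averaged over the secrets is thus at least $\epsilon T/5$. Take the largest $\epsilon$ allowed by Equation 16, and note that $m\log M\ge dK^2(\log A)/12$. ∎

## D PROOF FOR SECTION 5

*Proof of Theorem 4.*

*Step 1. Confounding bias.* Fix a stage-$k$ pair $x$. Let $\ell(U)$ be the density of the observational law of $U$ given $x$ with respect to its interventional law given $x$. By Bayes' rule,
$$\ell(U)\propto\prod_{i\le k}\pi_{b,i}(a_i\mid h_i,U).$$
By Assumption 2, changing $U$ changes the odds of each factor by at most a factor of $\Gamma^2$. It therefore changes the factor itself by at most $\Gamma^2$. Since $\ell$ has mean one, $\ell\ge\Gamma^{-2K}$.

The two laws of the response given $x$ thus differ in total variation by at most $1-\Gamma^{-2K}\le2K\log\Gamma$. For targets of range 2, the bias of Equation 1 is at most $4K\log\Gamma\,\|w(x)\|_1$. Hoeffding's inequality controls the centered error as before.

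Hence Equation 6 holds for the offline update with the radius in Equation 5, with the same probability as for an online update. Appendix B.2 now applies unchanged, starting from the result of the offline update. This proves the first claim.

*Step 2. Coverage.* Each offline fold has $n_0=\lfloor N_{\rm off}/K\rfloor\ge N_{\rm off}/(2K)$ records. By Lemma 5, with probability at least $1-1/T$, all $K$ Gram matrices dominate $n_0I/(2\gamma_{\rm off})$.

On this event, $u_k\le\sqrt{2\gamma_{\rm off}/n_0}$ and $\|w\|_1\le\sqrt{n_0}\,u_k\le\sqrt{2\gamma_{\rm off}}$ at every pair. Every offline bonus is then at most
$$\bar b=\sqrt{2\gamma_{\rm off}}\big(\beta/\sqrt{n_0}+4K\log\Gamma\big)+2/T.$$

As in Equation 11, $\bar G_1\le8K\bar b$ at regular initial states. Widths never increase, so Equation 8 gives $\mathbb ER(T)\le16K^2T\bar b+CK$. This is the second claim. ∎

*Proof of Proposition 3.* Use the instances of Appendix C.3, with the additional restriction $11\epsilon\le(\Gamma-1)/(\Gamma+1)$. Put $q=1/2+\epsilon$.

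Let $U=(U_a)_{a\in\mathcal A_1}$ have independent Bernoulli($q$) coordinates with average $\bar U$, independently of the type. Let the table entry at the secret prefix equal $U_{a_1}$, where $a_1$ is the first treatment given. This leaves the interventional laws unchanged.

The behavior policy is uniform after stage 1. At stage 1 it is
$$\pi_{b,1}(a\mid s_1,U)=\frac{1-\tau(U_a-\bar U)}A,\qquad\tau=\frac{\epsilon}{(1-1/A)\,q(1-q)}\le9\epsilon.$$
Its marginal is uniform. Its odds ratio against that marginal lies between $(1-\tau)/(1+\tau)$ and $(1+\tau)/(1-\tau)$, so Assumption 2 holds. Moreover,
$$\mathbb P_{\rm off}(U_a=1\mid A_1=a)=q-\tau(1-1/A)\,q(1-q)=\tfrac12.$$

Each patient's random table is therefore entirely fair in the offline data, given the type and treatments. The records are independent of the secrets, and Step 2 of Appendix C.3 again gives regret at least $\epsilon T/5$. Take the largest admissible $\epsilon$. ∎

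## E AUXILIARY RESULT

**Lemma 5** (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1). *Let $X_i$ be independent positive semidefinite matrices of a common dimension at most $d$. Suppose $\|X_i\|_{\rm op}\le B$ and $\lambda_{\min}(\sum_i\mathbb EX_i)\ge t>0$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le t/2\Big)\le d\,e^{-t/(8B)}.$$
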